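\documentclass[11pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}

\title[Strategy-Proof Allocation of Leontief Bundles]{Strategy-Proof Allocation of Leontief Bundles under Lexicographic Preferences, with Bounded Waste}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Schulman and Vazirani proved that their Synchronized Greedy mechanism is group strategy-proof for lexicographic preferences over single goods in large enough supply, and that it is manipulable for Leontief bundles. We give a mechanism for arbitrary Leontief bundles (consumed as delivered) and arbitrary supplies of $m$ goods. It is group strategy-proof against coalitions of total demand at most $\rho$, symmetric, lexicographically envy-free, and Pareto efficient once at most $m\rho+\eps$ units of goods are discarded. For symmetric, envy-free mechanisms with this incentive property, waste of order $m\rho$ is necessary in the worst case. Envy-freeness in the stochastic dominance sense can be combined with individual strategy-proofness, but the waste must then depend on the bundles. For single goods we determine exactly which coalitions can manipulate the original mechanism.
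\end{abstract}

\maketitle

\section{Introduction}

Efficiency, fairness and truthfulness are hard to obtain together when goods are divided without money. Schulman and Vazirani~\cite{SV} found a setting in which they can be had. Their agents have lexicographic preferences, and their \emph{Synchronized Greedy (SG)} mechanism serves all agents at once, each from her favorite good that has not run out. Their main theorem says that no coalition can manipulate SG if its total demand is at most the supply of every good.

The theorem concerns agents who rank single goods. The model of~\cite{SV} also lets agents rank \emph{Leontief bundles}, which combine goods in fixed proportions, as a computing job combines processor time and memory. There SG is still efficient and envy-free, but it is not strategy-proof. An agent who wants good $A$ can first help to exhaust good $B$, and so remove the rivals who need $A$ and $B$ together.

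In this paper we extend the incentive guarantee to Leontief bundles, with no hypothesis on the supplies. The extension uses a new mechanism, which discards a bounded quantity of goods. We show that some such loss is unavoidable, and we determine its order of magnitude.

\subsection*{Parameters of the problem}
We use the model of~\cite{SV}. There are $m$ divisible goods with supplies $q_j>0$, and $n$ agents with publicly known demands $r_i>0$. Write $r(S)=\sum_{i\in S}r_i$, and let $R$ be the total demand. There are $M$ bundles $\lambda^1,\dots,\lambda^M\in\mathbb R_+^m$, each with $\sum_j\lambda^k_j=1$. Bundle $k$ \emph{contains} good $j$ if $\lambda^k_j>0$. The $m$ singletons are among the bundles; in the \emph{non-Leontief case} there are no others.

An \emph{allocation} is a matrix $l\ge0$ with $\sum_k l_{ik}\le r_i$ for all $i$ and $\sum_{i,k}l_{ik}\lambda^k\le q$. Agent $i$ is \emph{full} if $\sum_k l_{ik}=r_i$. Her \emph{share} is the row $l_{i*}$ and her \emph{relative share} is $l_{i*}/r_i$.

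\subsection*{Preferences}
Agent $i$ has a list $\pi_i$ that orders the bundles. Of two different shares she prefers the one with more of the first bundle in $\pi_i$ on which they differ. This is the order on Leontief allocations defined in~\cite{SV}. Bundles are thus consumed as delivered: an agent cannot take them apart or build new ones from them.

An allocation is \emph{envy-free} if every agent weakly prefers her relative share to everyone else's. It is \emph{sd-envy-free} if, for every initial segment of $\pi_i$, no relative share has a larger total on that segment than that of agent $i$. The second property implies the first.

A mechanism maps submitted lists, or \emph{bids}, to allocations. It has a property of allocations if its output always has that property with respect to the bids. It is \emph{symmetric} if exchanging the bids of two agents of equal demand exchanges their shares. It is \emph{group strategy-proof against $S$} if, whatever the true lists in $S$ and the bids outside $S$, no joint lie by $S$ leaves all its members weakly better off and one strictly better off. It is \emph{strategy-proof} if this holds whenever $|S|=1$.

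\subsection*{Waste}
An allocation is \emph{Pareto efficient} if no other allocation is weakly preferred by all agents. It has \emph{waste at most $W$} if it is feasible and Pareto efficient for some supplies $q'\le q$ with
\[ \sum_j (q_j-q'_j)\le W. \]
So after $W$ units are thrown away, no improvement of any kind remains. Waste $0$ is Pareto efficiency. In~\cite{SV} all agents are required to be full. Here this is automatic when $\sum_j q_j\ge R+W$, since otherwise some agent could be given more of a singleton.

\subsection{Our results}
Fix $\rho>0$ and $\eps>0$. Our main result is that the \emph{Rounded Greedy (RG)} mechanism of Section~\ref{sec:mech}, which is deterministic and symmetric, has the following properties for all bundles, supplies and demands.
\begin{itemize}
\item It is group strategy-proof against every $S$ with $r(S)\le\rho$ (Theorem~\ref{thm:group}). Taking $\rho=\max_i r_i$ makes it strategy-proof.
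\item Its waste is at most $m\rho+\eps$ (Theorem~\ref{thm:waste}). The bound does not depend on the number of agents, the supplies, or the number and composition of the bundles.
\item It is envy-free (Theorem~\ref{thm:envy}).
\end{itemize}
Compared with SG, this gives up exact efficiency and sd-envy-freeness. The next results account for both concessions.
\begin{itemize}
\item The waste is optimal up to a constant factor. For each $m\ge7$ there are instances, with demands $\rho$ and arbitrarily large supplies, on which every symmetric, envy-free, strategy-proof mechanism wastes $\Omega(m\rho)$ (Theorem~\ref{thm:lower}).
\item A variant of SG is sd-envy-free and strategy-proof, with waste bounded in terms of the bundles and the largest demand (Theorem~\ref{thm:leak}). The dependence on the bundles is necessary, even for three goods and unit demands (Theorem~\ref{thm:sdlower}).
\end{itemize}
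Finally, in the non-Leontief case we replace the hypothesis $r(S)\le\min_j q_j$ of~\cite{SV} by an exact one.
\begin{itemize}
\item Let $q_1\le q_2$ be the two smallest supplies, and let $\sum_j q_j\ge R$. Then SG is group strategy-proof against a nonempty proper subset $S$ of the agents if and only if $q_1/r(S)+q_2/R>1$ (Theorem~\ref{thm:exact}).
\end{itemize}

\subsection{Literature}
SG generalizes the Probabilistic Serial mechanism studied by Bogomolnaia and Moulin~\cite{BM}. Saban and Sethuraman~\cite{SS} characterized the supplies for which efficiency, envy-freeness and lexicographic strategy-proofness are compatible, and showed that SG achieves all three whenever any mechanism does. They treat single goods, single manipulators, unit demands and $\sum_j q_j=R$. Theorem~\ref{thm:exact} is new in covering coalitions and general demands. For one agent and $\sum_j q_j=R$, its threshold is the one attributed in~\cite{SV} to Hurwitz, who observed that manipulation is possible beyond it.

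The closest work on bundles is that of Nguyen~\cite{N}, who studies random assignment under general packing constraints. Sharpening and extending a theorem of Kojima and Manea~\cite{KM}, he gives a tight condition for truthfulness of Probabilistic Serial under polymatroid constraints. For constraints satisfying a geometric condition he gives an equilibrium mechanism that is truthful once supply is scaled up. These guarantees are for one agent with a fixed utility function, and the supply they need depends on that function. He also shows that, without conditions on the constraints, every sd-efficient and sd-envy-free ordinal mechanism can remain manipulable at arbitrarily large capacities. Theorem~\ref{thm:lower} shares with his examples the idea that a crowd consuming a composite bundle leaves a thin market behind. Our lower bounds differ in that they concern lexicographic agents and apply to mechanisms that may discard goods.

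Other mechanisms for bundles have approximate or asymptotic incentive guarantees~\cite{Bu,NPV}. Dominant Resource Fairness~\cite{G} is strategy-proof when each agent wants just one Leontief bundle. Random serial dictatorship is strategy-proof and lexicographically envy-free, but it is efficient only ex post~\cite{HL}. Discarding goods to obtain truthfulness is a known idea; the mechanism of Cole, Gkatzelis and Goel~\cite{CGG} may discard a constant fraction of them. The rounds of applications in RG are those of the adaptive Boston mechanism (see~\cite{MS}) and resemble Mechanism~1 of~\cite{SV}. The new ingredient is the rule for charging applications against supply.

\section{The Rounded Greedy Mechanism}\label{sec:mech}

The mechanism keeps a ledger $z\in\mathbb R_+^m$, initially $q$, and a remaining demand $c_i$ for each agent, initially $r_i$. Good $j$ is \emph{open} if $z_j>0$, and \emph{closed} otherwise. A bundle is open if all the goods it contains are open. While some agent is not full and some good is open, the following round is performed. Let $K$ be the set of bundles open at its start.
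\begin{enumerate}
\item Each agent who is not full applies for the first bundle of $K$ in her bid. Let $d_k$ be the sum of $c_i$ over the applicants for $k$.
\item Put $\theta=\min\{\eps/(mM),\ \min_{j\text{ open}}z_j/(2M)\}$. For each $k\in K$ subtract $\theta\lambda^k$ from $z$. This closes no good.
\item Go through all $k\in K$ in order of index, including those with no applicants. Let $x_k=\min\{z_j/\lambda^k_j:\lambda^k_j>0\}$ for the current ledger, put
\[ y_k=\begin{cases} d_k&\text{if } d_k+\rho<x_k,\\ x_k&\text{otherwise,}\end{cases} \]
and subtract $y_k\lambda^k$ from $z$.
\item For each $k\in K$, divide the quantity $\min\{d_k,\,y_k+\theta\}$ of bundle $k$ among its applicants in proportion to their $c_i$. Reduce each $c_i$ by the amount received.
\end{enumerate}

In step 3, a demand that comes within $\rho$ of what the ledger can supply is rounded up, and the excess is discarded. The effect is that a small coalition can influence the ledger only through bundles whose applicants become full. Two facts follow directly from the definition.
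\begin{itemize}
\item[(F1)] Every applicant receives a positive amount, because $\theta>0$.
\item[(F2)] If an applicant for $k$ is not full after the round, then $d_k>y_k$. Hence $y_k=x_k<d_k$, and $k$ is closed after the round.
\end{itemize}
By (F2), every round but the last closes a good. So there are at most $m$ rounds, and the mechanism uses $O(mM(n+m))$ arithmetic operations. It is symmetric because it never refers to the names of the agents.

\section{Properties of the Rounded Greedy Mechanism}

\subsection{Pareto Efficiency}
The following lemma adapts the efficiency argument for SG~\cite{SV} to processes that may close a good before it is used up.

\begin{lemma}\label{lem:eff}
Let $\emptyset=C_0\subseteq C_1\subseteq\dots\subseteq C_p$ be sets of goods. Suppose $l$ is built in $p$ stages, and that in stage $s$ each agent receives nothing but her favorite among the bundles containing no good of $C_{s-1}$. Suppose that at the end either all agents are full or $C_p$ contains all goods. Let $q'_j$ be the amount of good $j$ used by $l$ if $j\in C_p$, and let $q'_j=q_j$ otherwise. Then $l$ is Pareto efficient for $q'$.
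\end{lemma}

\begin{proof}
Let $l'$ be feasible for $q'$ and weakly preferred to $l$ by all agents. Let $K_s$ be the set of bundles containing a good of $C_s$. We show by induction on $s$ that $l'$ and $l$ agree on $K_s$.

Assume they agree on $K_{s-1}$ and that $K_s\ne K_{s-1}$. Let $k$ be agent $i$'s favorite bundle outside $K_{s-1}$. Her two shares agree on all bundles she prefers to $k$, so $l'_{ik}\ge l_{ik}$. In stages $1,\dots,s$ she receives no bundle outside $K_{s-1}$ except $k$, and later she receives no bundle of $K_s$. Hence $l'\ge l$ entrywise on $K_s$. The bundles of $K_s$ in $l$ already use all of $q'_j$ for each $j\in C_s$, and each of them contains such a good. So $l'=l$ on $K_s$.

If some bundle lies outside $K_p$, then all agents are full. Outside $K_p$, agent $i$ holds only her favorite such bundle $k$, and again $l'_{ik}\ge l_{ik}$. As she is full in $l$, her two shares are equal.
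\end{proof}

\begin{theorem}\label{thm:waste}
The RG mechanism has waste at most $m\rho+\eps$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:eff}, with $C_s$ the set of goods closed after round $s$. For a closed good, $q_j-q'_j$ is the amount subtracted from the ledger but not handed out. Since the coordinates of a bundle sum to $1$, the total of these amounts is at most the sum, over all rounds and all $k\in K$, of
\[ (y_k+\theta-d_k)^+\le\theta+(y_k-d_k)^+ . \]
The terms $\theta$ add up to at most $\eps$. If $y_k>d_k$, then $0<y_k=x_k\le d_k+\rho$. Such a step contributes at most $\rho$ and closes a good that was open. There are at most $m$ such steps.
\end{proof}

\subsection{Group Strategy-Proofness}

\begin{theorem}\label{thm:group}
Let $r(S)\le\rho$. If a joint lie by $S$ changes the allocation of the RG mechanism, then some member of $S$ is strictly worse off. In particular, RG is group strategy-proof against $S$.
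\end{theorem}

\begin{proof}
Compare the run in which $S$ is truthful with the run in which it lies, and suppose that no member is worse off in the second. If the allocations differ, there is a first round in which the applications differ. The two runs enter this round in the same state. Let $D\subseteq S$ be the nonempty set of agents whose applications in it differ.

Take $i\in D$, and let $k(i)$ be her truthful application. All bundles she prefers to $k(i)$ are closed, and she has the same amounts of them in both runs. So, from this round on, she must receive at least as much of $k(i)$ in the lying run as in the truthful run. This has two consequences.
\begin{itemize}
\item[(a)] \emph{In the truthful run she is not full after the round.} Otherwise she would receive her whole remaining demand $c_i$ in bundle $k(i)$. In the lying run she receives less, since by (F1) part of $c_i$ goes to another bundle.
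\item[(b)] \emph{In the lying run she is not full after the round, and $k(i)$ is still open.} By (F1) she receives some of $k(i)$ in the truthful run, and in the lying run she can receive it only in a later round.
\end{itemize}

We claim that the ledger evolves identically in the two runs during this round. Step 2 does not depend on the applications. Suppose the ledgers agree when step 3 reaches bundle $k$, so that $x_k$ is the same in both runs. If the two demands for $k$ are equal, then so are the two values of $y_k$. Otherwise call the demands $d^+>d^-$. Only members of $D$ have moved, so $d^+-d^-\le r(D)\le\rho$, and some member of $D$ applies for $k$ in the run with demand $d^+$. By (a) or (b), she is not full after the round in that run. Then (F2) gives $d^+>x_k$, and hence $d^-+\rho>x_k$. So $y_k=x_k$ in both runs, which proves the claim.

The same bundles are therefore closed after the round in both runs. For $i\in D$, the bundle $k(i)$ is closed by (a) and (F2), and open by (b). This is a contradiction.
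\end{proof}

\subsection{Envy-Freeness}

\begin{theorem}\label{thm:envy}
The RG mechanism is envy-free.
\end{theorem}

\begin{proof}
Fix agents $i$ and $h$. As long as they apply for the same bundles, their relative shares are equal and $c_i/r_i=c_h/r_h$. If this lasts to the end, there is no envy. Otherwise consider the first round in which $i$ applies for some bundle $k$ and $h$ for another. Their final relative shares agree on all bundles that $i$ prefers to $k$, since these are closed.

If $i$ becomes full in this round, her relative share of $k$ grows by $c_i/r_i$. By (F1), that of $h$ grows by less over the rest of the run. If $i$ does not become full, she receives a positive amount of $k$, and by (F2) agent $h$ receives no more of it. In both cases $i$ prefers her own relative share.
\end{proof}

\subsection{Necessity of Waste}
Both of our lower bounds use the next lemma. Part (a) is the invariance property familiar from characterizations of Probabilistic Serial~\cite{H,MS}. When $l$ is Pareto efficient for $q'$, call good $j$ \emph{tight} if $l$ uses all of $q'_j$.

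\begin{lemma}\label{lem:tools}
\mbox{}
\begin{enumerate}
\item[(a)] In a strategy-proof mechanism, with the other bids fixed, two bids with a common initial segment give an agent the same amount of each bundle in that segment.
\item[(b)] Suppose the mechanism is also envy-free, and several agents of equal demand rank bundle $k$ first. Then they receive the same amount of $k$, and this amount does not depend on the rest of their lists.
\item[(c)] Let $l$ be Pareto efficient for $q'$. If an agent is not full, or holds a bundle that she ranks below $k$, then $k$ contains a tight good. In particular, if $q'_Z>R$ for a good $Z$, then every agent is full and holds nothing that she ranks below $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise take the first bundle of the segment on which the amounts differ. The bid that yields more of it is a profitable lie for an agent whose true list is the other bid.

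(b) The amounts are equal by envy-freeness. Change the lists one at a time, applying (a) to the agent whose list changes.

(c) Otherwise she could be given a little more of $k$, in place of the worse bundle if she is full.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m\ge7$ and $\rho>0$. There are instances with $m$ goods, all demands equal to $\rho$, and all supplies as large as desired, on which every symmetric, envy-free, strategy-proof mechanism with waste at most $W$ has
\[ W\ge\frac{\rho}{480}\Big\lfloor\frac{m-1}{6}\Big\rfloor . \]
\end{theorem}

\begin{proof}
Rescale so that $\rho=10$. Let $g=\lfloor(m-1)/6\rfloor$, and let $Q$ be any positive integer. The instance has $g$ disjoint \emph{modules}. Each has $12Q$ agents and six goods:
\[ A_1,A_2\ \text{ with supply } Q+3,\qquad B_1,B_2,B_3\ \text{ with supply } Q+2,\qquad C\ \text{ with supply } Q. \]
Its non-singleton bundles are $\Lambda$, which has equal parts of all six goods, and the six \emph{pairs} $A_sB_t=\frac12A_s+\frac12B_t$. By $x$ \emph{copies} of one of these bundles we mean the quantity that uses $x$ of each of its goods. There is also a good $Z$ with supply $R+g+Q$. Any remaining goods have supply $Q$.

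Suppose $W<g/48$. For each profile of bids fix supplies $q'$ that witness waste at most $W$. The \emph{local waste} of a module is the sum of $q_j-q'_j$ over its goods.

We consider only bids that list the module's $\Lambda$, then at most two of its pairs, then $Z$, and then the other bundles in order of index. By Lemma~\ref{lem:tools}(c), nothing listed after $Z$ is received. In each module only two designated agents ever list pairs before $Z$. Write $\langle u\mid v\rangle$ for the module's bids when the first of them lists the pairs $u$ and the second lists the pairs $v$. The \emph{test profiles} are
\[ \langle\emptyset\mid\emptyset\rangle,\qquad \langle A_1B_t\mid A_2B_t\rangle,\qquad \langle A_{s'}B_t,\,A_sB_{t'}\mid A_sB_t\rangle\quad(s\ne s',\ t\ne t'). \]
There are $1+3+12=16$ of them.

We claim that, whichever test profiles are fixed in the other modules, a module has local waste at least $1/3$ at one of its test profiles. Given the claim, choose test profiles independently and uniformly in all modules. The expected total of the local wastes is at least $g/48>W$, a contradiction.

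To prove the claim, suppose the local waste is at most $w<1/3$ at all 16 test profiles. At these profiles, at most $w$ of any tight good of the module is left unallocated.

By Lemma~\ref{lem:tools}(b), the module's agents receive the same total number of copies of $\Lambda$ at every $\langle u\mid v\rangle$. Call it $Q-\tau$; the supply of $C$ gives $\tau\ge0$. Each agent receives at most $6Q/(12Q)=1/2$ units of $\Lambda$. At $\langle\emptyset\mid\emptyset\rangle$ the agents therefore hold some $Z$, so $\Lambda$ contains a tight good. At least $\tau$ of each of its goods is left there, so $\tau\le w$.

What remains for the pairs is $3+\tau$ of each $A_s$ and $2+\tau$ of each $B_t$. An agent thus receives at most $1/2+4(2+\tau)<10$ units of the bundles she lists before $Z$. So she holds some $Z$, and every pair she lists before $Z$ contains a tight good.

For single pairs $u,v$, let $a(u\mid v)$ be the number of copies of $u$ that the first agent receives at $\langle u\mid v\rangle$. By symmetry, the second agent receives $a(v\mid u)$ copies of $v$ there.

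At $\langle A_1B_t\mid A_2B_t\rangle$ at least one unit of each $A_s$ is left, so $B_t$ is tight. The two agents together receive at least $2+\tau-w$ copies. Hence for each $t$ there is an ordering $(s,s')$ of $\{1,2\}$ with
\begin{equation}\label{eq:half}
a(A_{s'}B_t\mid A_sB_t)\ge(2+\tau-w)/2 .
\end{equation}
Two of the three indices, say $t$ and $t'$, have the same ordering $(s,s')$.

Now consider $\langle A_{s'}B_t,\,A_sB_{t'}\mid A_sB_t\rangle$. By Lemma~\ref{lem:tools}(a) and~\eqref{eq:half}, the first agent receives at least $(2+\tau-w)/2$ copies of $A_{s'}B_t$. The supply of $B_t$ then limits the second agent to $(2+\tau+w)/2$ copies of $A_sB_t$. One of $A_s$ and $B_{t'}$ is tight, so the first agent receives at least
\[ \min\Big\{3+\tau-w-\frac{2+\tau+w}{2},\ \ 2+\tau-w\Big\}=\frac{4+\tau-3w}{2} \]
copies of $A_sB_{t'}$. An agent whose true list begins $\Lambda,A_sB_{t'},Z$ could submit this bid without changing her amount of $\Lambda$. Strategy-proofness therefore gives
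\[ a(A_sB_{t'}\mid A_sB_t)\ge(4+\tau-3w)/2 . \]
The same holds with $t$ and $t'$ exchanged. So at $\langle A_sB_t\mid A_sB_{t'}\rangle$ the pairs use at least $4+\tau-3w>3+\tau$ of good $A_s$, which is infeasible. This proves the claim.
\end{proof}

The bound also holds for demands $\rho/\ell$ and mechanisms that are group strategy-proof against coalitions of $\ell$ agents. Replace each agent above by a block of $\ell$ agents who bid alike. Members of a block receive equal shares, so adding up their shares gives a mechanism to which the theorem applies.

\section{Envy-Freeness w.r.t.\ Stochastic Dominance}

\subsection{Synchronized Greedy with a Leak}
We recall SG. During the time interval $[0,1)$, agent $i$ receives at rate $r_i$ the first \emph{available} bundle in her bid, that is, the first containing no exhausted good. If there is none, she receives nothing. In \emph{SG with leak $\gamma$}, each good also drains away at rate $\gamma$ until it is exhausted. Let $L$ be the reciprocal of the least positive coefficient $\lambda^k_j$.

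\begin{theorem}\label{thm:leak}
Let $\gamma=(1+L)^m\max_i r_i$. For all supplies, SG with leak $\gamma$ is sd-envy-free and strategy-proof, and has waste at most $m\gamma$.
\end{theorem}

\begin{proof}
The waste bound follows from Lemma~\ref{lem:eff}, with the intervals between exhaustions as stages. For envy, the argument of~\cite{SV} applies. If the bundles of an initial segment of $\pi_i$ last until time $t\le1$, then agent $i$ receives $r_it$ of them, and any agent $h$ receives at most $r_ht$.

For strategy-proofness, let $\pi$ be a profile in which $i$ is truthful, and compare its run with a run in which she lies. If in the lying run she always receives her favorite available bundle, the runs coincide. Otherwise let $t_0$ be the first time she does not, and let $k$ be her favorite available bundle at $t_0$. The runs agree until $t_0$, so they give her the same amounts of all bundles she prefers to $k$.

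Let $T_j$ and $T'_j$ be the exhaustion times of good $j$ in the truthful and lying runs, taken to be $1$ if the good lasts. Let $T$ and $T'$ be the corresponding times for bundle $k$. Let $\delta>0$ be the length of time in $[t_0,T')$ during which the liar receives something other than $k$. Lying changes her amount of $k$ by $r_i(T'-T-\delta)$. So it suffices to prove $T'-T<\delta$, and we may assume $T<T'$.

Define
\[ E(t)=\sum_h r_h\cdot\big|\{t'<t:\ \text{what agent $h$ receives at time $t'$ differs in the two runs}\}\big| . \]
Let $s_j=\min\{T_j,T'_j\}$ and $I_j=[s_j,\max\{T_j,T'_j\})$. Let $X_j$ be the quantity of bundles containing $j$ that is handed out during $I_j$, in the run where $j$ lasts longer. If $I_j$ is nonempty, then at time $s_j$ good $j$ is exhausted in one run and has leaked equally in both. So at most $E(s_j)$ of it remains in the other run. Hence, for every $j$,
\begin{equation}\label{eq:leak1}
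X_j/L+\gamma|I_j|\le E(s_j).
\end{equation}

Before time $T'$, every agent $h$ follows $\pi_h$ in both runs, except for agent $i$ during a total time $\delta$. Suppose $h$ follows $\pi_h$ at some moment but is served differently in the two runs. Then the better of her two outcomes is a bundle that is unavailable in the other run. This bundle contains a good $j$ for which the moment lies in $I_j$, so it is counted in $X_j$. Thus
\begin{equation}\label{eq:leak2}
E(t)\le r_i\delta+\sum_{j:\,s_j<t}X_j\le r_i\delta+L\sum_{j:\,s_j<t}E(s_j)\qquad(t\le T').
\end{equation}
List the goods with $s_j\le T$ in increasing order of $s_j$. By~\eqref{eq:leak2} and induction, the $a$th of them has $E(s_j)\le r_i\delta(1+L)^{a-1}$. Some good $j$ in bundle $k$ has $T_j=T$ and $T'_j\ge T'$. For this good, \eqref{eq:leak1} gives
\[ \gamma(T'-T)\le r_i\delta(1+L)^{m-1}<\gamma\delta. \qedhere \]
\end{proof}

\subsection{Necessity of a Dependence on the Bundles}
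With sd-envy-freeness there is no bound in terms of $m$ and the demands alone, even for mechanisms that are not symmetric.

\begin{theorem}\label{thm:sdlower}
For every integer $W\ge1$ there is an instance with three goods, one non-singleton bundle, unit demands and $L=2^{48W+8}$, on which no sd-envy-free and strategy-proof mechanism has waste at most $W$.
\end{theorem}

\begin{proof}
Put $H=48W$, $\eta=1/L$ and $N=16WL$. The goods are $A,B,Z$, with supplies
\[ q_A=(1-\eta)N/8,\qquad q_B=4W,\qquad q_Z=N+H+W+1. \]
The non-singleton bundle is $\mu=(1-\eta)A+\eta B$. There is a \emph{crowd} of $N$ agents who always rank $\mu$ first, and there are $H$ other agents. Suppose a mechanism as described exists. By Lemma~\ref{lem:tools}(c), all agents are full and receive nothing that they rank below $Z$. We complete all lists after $Z$ in a fixed order.

For $0\le h\le H$, let the first $h$ other agents bid $(B,\mu,A,Z)$, and let the remaining $H-h$ bid $(A,Z,\dots)$. By Lemma~\ref{lem:tools}(b), each member of the crowd receives an amount $x_h$ of $\mu$ that does not depend on the rest of the crowd's lists. The supply of $A$ gives $x_h\le1/8$. Let $y_h=q_A-(1-\eta)Nx_h$ be the amount of $A$ not used in the crowd's $\mu$. We prove three inequalities.

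\emph{(i) $y_0\le H+W$.} Let the crowd bid $(\mu,Z,\dots)$. Its members hold some $Z$, so $A$ or $B$ is tight. Only $\eta Nx_0\le2W<q_B-W$ of $B$ is used, so $A$ is tight. The other agents use at most $H$ of it.

\emph{(ii) $y_H\ge q_A/2$.} An agent bidding $(B,\mu,A,Z)$ holds no $\mu$, since allocating the same goods to her as singletons would be a Pareto improvement. As she has no sd-envy of the crowd, she holds at least $x_H$ of $B$. Thus $(\eta N+H)x_H\le q_B$, which gives $x_H\le1/16$.

\emph{(iii) $y_{h+1}\le2y_h+H+W+1$.} Let $g=\lfloor2y_h\rfloor+1$, and note that $g<N$. Let $g$ members of the crowd bid $(\mu,A,Z,B)$, and let the rest bid $(\mu,B,Z,A)$. Let $i$ be the $(h+1)$st other agent, with true list $(A,Z,\dots)$.

When $i$ is truthful, one of the $g$ members receives at most $y_h/g<1/2$ of the singleton $A$. This member has no sd-envy of $i$, so $i$ receives less than $1/8+1/2$ of $A$.

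Now let $i$ bid $(B,\mu,A,Z)$, and suppose $y_{h+1}>g+H+W$. Apart from the crowd's $\mu$, at most $g+H$ of good $A$ is used, so $A$ is not tight. A member bidding $(\mu,B,Z,A)$ then holds none of the singleton $B$; otherwise a little of it could be replaced by the same quantity of $\mu$. This member has no sd-envy of $i$, so $i$ holds at most $1/8$ of $B$ and $\mu$ together. Also $i$ holds no $Z$, because $A$ is not tight. So she receives at least $7/8$ of $A$, and the lie is profitable. Hence $y_{h+1}\le g+H+W$, which proves (iii).

From (i) and (iii) we get $y_H\le2^{H+1}(H+W+1)\le100\,W2^H$. From (ii) we get $y_H\ge(1-\eta)WL\ge128\,W2^H$. This is a contradiction.
\end{proof}

\section{The Exact Hypothesis in the Non-Leontief Case}

We return to SG without a leak. The proof below replaces the timing lemma of~\cite{SV} by an estimate of how far a lie delays an exhaustion. Estimates of this kind for a single manipulator appear in~\cite{KM,WWZ,N}.

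\begin{theorem}\label{thm:exact}
In the non-Leontief case, let $m\ge2$, $q_1\le q_2\le\dots\le q_m$ and $\sum_j q_j\ge R$. Let $S$ be a nonempty proper subset of the agents. Then SG is group strategy-proof against $S$ if and only if
\[ \frac{q_1}{r(S)}+\frac{q_2}{R}>1 . \]
\end{theorem}

\begin{proof}
Suppose a lie by $S$ leaves all members weakly better off and one strictly better off. Let $\pi$ be the profile without the lie, and define $T_j$ and $T'_j$ as in the proof of Theorem~\ref{thm:leak}. Let $s_{ij}$ and $s'_{ij}$ be the maxima of $T_h$ and of $T'_h$ over the goods $h$ that precede $j$ in $\pi_i$, or $0$ if there are none. Let $\delta_{ij}$ be the length of time in $[s'_{ij},T'_j)$ during which $i$ receives a good other than $j$ in the lying run. It is zero for $i\notin S$.

The agents who receive $j$ in the truthful run form the set $N_j=\{i:s_{ij}<T_j\}$. For $T_j<1$ put
\[ \bar\delta_j=\frac1{r(N_j)}\sum_{i\in N_j}r_i\delta_{ij}. \]
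We make two observations.
\begin{enumerate}
\item[(a)] If $T_j<1$, and $T'_h\le T_h$ whenever $T_h<T_j$, then $T'_j\le T_j+\bar\delta_j$. Indeed $s'_{ij}\le s_{ij}$ for $i\in N_j$, and so
\[ \sum_{i\in N_j}r_i(T'_j-s_{ij}-\delta_{ij})\le q_j=\sum_{i\in N_j}r_i(T_j-s_{ij}). \]
\item[(b)] If $T'_h\le T_h$ throughout an initial segment of $\pi_i$, then the lie does not increase agent $i$'s total on that segment. Indeed this total is $r_i\max_hT_h$ in the truthful run, and at most $r_i\max_hT'_h$ in the lying run.
\end{enumerate}
If every $\bar\delta_j$ were zero, then (a) and induction would give $T'_j\le T_j$ for all $j$, and by (b) nobody would gain. So choose $j$ with $\bar\delta_j>0$ and $T_j$ least. By (a) and induction, $T'_h\le T_h$ whenever $T_h<T_j$, and $T'_j\le T_j+\bar\delta_j$.

Let $i\in N_j\cap S$. She is not worse off, so by (b) she receives the same amount of each good preceding $j$ in both runs. These amounts total $r_is_{ij}$, and in the lying run she receives them before time $s'_{ij}\le s_{ij}$. Hence $s'_{ij}=s_{ij}$, and she receives none of $j$ before that time. Her amount of $j$ cannot have fallen, so $T'_j>s_{ij}$ and
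\[ T'_j-s_{ij}-\delta_{ij}\ge T_j-s_{ij}. \]
Therefore $\delta_{ij}\le\bar\delta_j$. But $\bar\delta_j>0$ is a weighted average of the $\delta_{ij}$ over $N_j$, and these vanish outside $S$. It follows that $N_j\subseteq S$, and that $\delta_{ij}>0$ for all $i\in N_j$.

So in the lying run the agents of $N_j$ still receive all of good $j$, although none of them bids it first. Let $h$ be a good of least supply other than $j$. None of these agents can leave her first good before time $q_h/R$. Thus $q_j\le r(S)(1-q_h/R)$. Since $r(S)\le R$, we conclude that
\[ \frac{q_1}{r(S)}+\frac{q_2}{R}\le\frac{q_j}{r(S)}+\frac{q_h}{R}\le1 . \]

For the converse we generalize the example of~\cite{SV}. Suppose $t=q_1/r(S)+q_2/R\le1$. Give the members of $S$ the true list $(1,2,3,\dots,m)$, and let the others bid $(2,3,\dots,m,1)$. If $S$ is truthful, member $i$ receives at most $r_iq_1/r(S)$ of good $1$. She receives less than $r_iq_2/R$ of good $2$, because the outsiders start on it earlier.

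Now let $S$ bid $(2,1,3,\dots,m)$. Good $2$ is exhausted at time $q_2/R$, and member $i$ receives $r_iq_2/R$ of it. From then until time $t$ the outsiders consume $Rt-q_1-q_2\le\sum_{j\ge3}q_j$, so they do not reach good $1$. Member $i$ therefore also receives $r_iq_1/r(S)$ of good $1$. Every member is strictly better off.
\end{proof}

\section{Discussion}
Theorems~\ref{thm:waste} and~\ref{thm:lower} determine the worst-case waste of symmetric, envy-free mechanisms up to a constant factor. We do not know the best constant, or whether mechanisms that are not symmetric can do substantially better.

With sd-envy-freeness, the worst-case waste for unit demands lies between order $\log L$ and $m(1+L)^m$. Theorem~\ref{thm:leak} covers only single agents, and we leave its extension to coalitions open.

Finally, if agents could take bundles apart, they could profit by requesting a bundle for the sake of one ingredient. Our mechanisms do not guard against this, and it would be interesting to know what waste is needed to do so.

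\begin{thebibliography}{99}
\bibitem{BM} A.~Bogomolnaia and H.~Moulin. A new solution to the random assignment problem. \emph{J. Econom. Theory} 100 (2001), 295--328.
\bibitem{Bu} E.~Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. \emph{J. Political Economy} 119 (2011), 1061--1103.
\bibitem{CGG} R.~Cole, V.~Gkatzelis and G.~Goel. Mechanism design for fair division. \emph{Proc. ACM EC}, 2013. arXiv:1212.1522.
\bibitem{G} A.~Ghodsi, M.~Zaharia, B.~Hindman, A.~Konwinski, S.~Shenker and I.~Stoica. Dominant resource fairness: fair allocation of multiple resource types. \emph{Proc. NSDI}, 2011.
\bibitem{H} T.~Hashimoto, D.~Hirata, O.~Kesten, M.~Kurino and M.~U.~\"Unver. Two axiomatic approaches to the probabilistic serial mechanism. \emph{Theoretical Economics} 9 (2014), 253--277.
\bibitem{HL} H.~Hosseini and K.~Larson. Multiple assignment problems under lexicographic preferences. \emph{Proc. AAMAS}, 2019.
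\bibitem{KM} F.~Kojima and M.~Manea. Incentives in the probabilistic serial mechanism. \emph{J. Econom. Theory} 145 (2010), 106--123.
\bibitem{MS} T.~Mennle and S.~Seuken. Partial strategyproofness: relaxing strategyproofness for the random assignment problem. \emph{J. Econom. Theory} 191 (2021). arXiv:1401.3675.
\bibitem{N} T.~Nguyen. What makes a market large? arXiv:2612.06241, 2026.
\bibitem{NPV} T.~Nguyen, A.~Peivandi and R.~Vohra. Assignment problems with complementarities. \emph{J. Econom. Theory} 165 (2016), 209--241.
\bibitem{SS} D.~Saban and J.~Sethuraman. A note on object allocation under lexicographic preferences. \emph{J. Math. Econom.} 50 (2014), 283--289.
\bibitem{SV} L.~J.~Schulman and V.~V.~Vazirani. Allocation of divisible goods under lexicographic preferences. arXiv:1206.4366, 2012.
\bibitem{WWZ} Z.~Wang, Z.~Wei and J.~Zhang. Bounded incentives in manipulating the probabilistic serial rule. \emph{Proc. AAAI}, 2020. arXiv:2001.10640.
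\end{thebibliography}

\end{document}
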